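# A BARRIER TO ATTENTION THAT NO FINITE CONTEXT DETECTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relation can fit a two-dimensional attention head on every finite context and fit no finite-dimensional head on all of them at once. We give an explicit countable graph that has the same finite induced subgraphs as a threshold dot-product graph in the plane, yet is not realizable in any finite dimension. The barrier survives separate queries and keys, causal masking, and the replacement of the inner product by any o-minimally definable rule, such as a fixed network with ReLU and softmax units. Dimension two is the least at which this can happen. The graph is filtered by a number of scales, and its part with $\ell$ scales needs key dimension $\Theta(\ell)$ when the rule is chosen freely. The phenomenon also occurs for relative position. There is a set of offsets whose causal mask is realized in one constant dimension at every context length, and by no finite-dimensional positional encoding that is independent of the length.

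## 1 INTRODUCTION

The dimension an attention head needs on a countable token set is not determined by finite contexts. We work in the model of Anonymous (2027), where a hard-attention head is a threshold dot-product graph (Reiterman et al., 1989; Fiduccia et al., 1998). That paper proves that no finite-dimensional head realizes the Rado graph. Its obstruction is finite: for each $d$, some finite subgraph already defeats dimension $d$.

We ask whether every obstruction is of this kind. If one dimension suffices for each finite set of tokens, does some finite dimension suffice for all of them? For chromatic number the corresponding statement is the theorem of de Bruijn & Erdős (1951). For attention it would say that, at some cost in width, embeddings never have to be refitted as the context grows. We show that it is false, whatever finite cost is allowed.

### 1.1 Our Results

**The Compactness Barrier.** The *local dimension* of a graph is the least $d$ such that every finite induced subgraph is realized by a $d$-dimensional threshold head. Let $\Gamma$ be the graph whose vertices are pairs of rational functions of $\varepsilon$ over $\mathbb Q$, with $u\sim v$ when $\langle u,v\rangle\ge1$ for all small $\varepsilon>0$. A *tame head* decides whether $u$ attends to $v$ by applying a fixed o-minimally definable rule to a real query vector and a real key vector.

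**Theorem 1.1** (restated as Theorem 3.2). *The countable graph $\Gamma$ has the same finite induced subgraphs as the head $\langle u,v\rangle\ge1$ on $\mathbb Q^2$. No tame head of any finite dimension realizes $\Gamma$, even if each key may receive finitely many wrong answers.*

Local dimension two is optimal, since a countable graph of local dimension one is realizable in dimension one (Proposition 3.3). The barrier also holds for tournaments (Proposition 3.4).

**The Scale–Dimension Law.** Bounding the degree in $\varepsilon$ by $\ell$ gives an induced subgraph $\Gamma_\ell$. Each power of $\varepsilon$ costs a dimension.

**Theorem 1.2** (restated as Theorem 4.3). *The least key dimension of a tame head realizing $\Gamma_\ell$ lies between $\ell$ and $3(\ell+1)$. An inner-product head with separate queries and keys realizes $\Gamma_\ell$ in dimension $3(\ell+1)^2$.*

So even when the dimension is finite, no function of the local dimension bounds it.

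**Relative Position.** A set $A$ of positive integers defines the causal mask in which position $i$ attends to position $j<i$ when $i-j\in A$.

**Theorem 1.3** (restated as Theorem 5.1). *There are a set $A$ and an absolute constant $d_0$ such that, for every $n$, an inner-product head of dimension $d_0$ realizes the mask of $A$ on the first $n$ positions. No tame head realizes it on all positions.*

The second assertion places no restriction on the positional encodings. They may be unbounded, non-computable and of infinite precision.

### 1.2 Our Techniques

**One Dimension per Scale.** The graph $\Gamma_\ell$ contains a tree of clusters of keys, of depth $\ell$. The children of a cluster are indexed by the rational lines $L$. For each column $t$ and rational height $h$, some query asks whether $L(t)>h$. We measure a cluster by the least dimension of a definable set containing its keys, and show that every cluster has a child of smaller dimension.

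**Thick Lines Are Rare.** Suppose a child $L$ keeps the full dimension $e$. Then one of its keys strictly separates a limit of queries just below $L$ from a limit of queries just above $L$, in each of $e+1$ columns. Near a generic line these two limits are close together. A decision boundary with $e$ parameters thus passes near $e+1$ prescribed points, which is a dependence among the columns.

**Making the Columns Independent.** The columns may well be dependent, since a line has only two parameters. We therefore condition on auxiliary queries until no further conditioning lowers the dimension of a column, after which the columns are independent. The auxiliary data must not jump when a column does. We arrange this by reading them along generic lines through a point of the column.

### 1.3 Other Related Work

**Sign-Rank.** The lower bounds of Anonymous (2027) use VC dimension and the spectral bound of Forster (2002). These, the other methods surveyed by Hatami et al. (2022), and counting arguments all bound the sign-rank of a finite matrix. Every finite piece of $\Gamma$ has a diagonal completion of sign-rank at most three, so no such method can prove Theorem 1.1.

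**Infinite Representations.** The closest precedent we know is in measurement theory. A countable semiorder can lack a representation by unit intervals although its finite parts have one (Beja & Gilboa, 1992). That failure is repaired by one more coordinate, the length of the interval. Scheinerman & Wierman (1988) proved that $\mathbb Z^3$ is not a containment order of discs, but that obstruction turned out to be finite (Felsner et al., 1999). We know of no earlier countable example that survives every increase in dimension. In the terminology of Walsberg (2021), Theorem 1.1 implies that no o-minimal expansion of the field $\mathbb R$ trace defines the ordered field $\mathbb Q(\varepsilon)$.

**Length Generalization.** Huang et al. (2025) pass from transformers fitted at growing lengths to a limit object, under a regularizer that controls precision and long-range positional interactions. Han et al. (2026) show that sinusoidal encodings realize a fixed offset at all lengths, and give obstructions for offsets that grow with the length. Lian (2026) restricts the kernels of encodings that come from finite-dimensional representations. Theorem 1.3 concerns a single length-independent mask and all encodings. For the o-minimal definability of standard layers, see Kratsios et al. (2026).

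**Borrowed Devices.** Our limits of queries rest on a theorem of Lion & Speissegger (2004). Conditioning until a potential stops falling is analogous to correlation rounding (Raghavendra & Tan, 2012). Section 5 uses the one-third shift of dyadic harmonic analysis. It also lets an exact test override a low-rank score, as in Göös et al. (2025).

### 1.4 Discussion

In a causal transformer whose computation does not depend on the total length, the query and key at a position are fixed once the prefix is read. Theorem 1.3 therefore applies to a thresholded head in any layer. It also applies to thresholded softmax weights, since the normalizer can be stored in the query. To realize the mask at ever larger lengths, a head with a fixed tame rule must revise keys it has already assigned.

These are statements about exact representation. They do not address approximate realization or training, and they give no bound on the length at which a given encoding first fails.

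### 1.5 Open Problems

**The Inner-Product Rate.** The least dimension of a directed head for $\Gamma_\ell$ lies between $\ell$ and $3(\ell+1)^2$. We do not know its order.

**Rotary Encodings.** The finite realizations in Theorem 1.3 are built from binary digits. Is there such a mask whose finite realizations are rotary encodings with a bounded number of frequencies?

## 2 PRELIMINARIES

### 2.1 Threshold, Directed and Tame Heads

**Definition 2.1.** A *threshold head* of dimension $d$ on $V$ consists of $\varphi:V\to\mathbb R^d$ and $\tau\in\mathbb R$, and joins distinct $u,v$ when $\langle\varphi(u),\varphi(v)\rangle\ge\tau$. A *directed head* has queries and keys $x_v,y_v\in\mathbb R^d$, and puts $u\to v$ when $\langle x_u,y_v\rangle\ge\tau$.

An expansion of the ordered field $\mathbb R$ is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Definable sets may use real parameters; *0-definable* sets use none.

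**Definition 2.2.** A *tame head* of key dimension $d$ consists of a rule $E\subseteq\mathbb R^{d'}\times\mathbb R^d$, definable in some o-minimal expansion of $\mathbb R$, together with arbitrary queries $x_v\in\mathbb R^{d'}$ and keys $y_v\in\mathbb R^d$. It puts $u\to v$ when $(x_u,y_v)\in E$.

Threshold heads, directed heads and finite Boolean combinations of them are tame. So is any rule computed by a fixed finite circuit of arithmetic operations, comparisons, exponentials and logarithms (Wilkie, 1996).

**Definition 2.3.** A head *realizes* a digraph if the two agree on all pairs $u\ne v$. It *eventually realizes* the digraph if, for each $v$, they disagree about $u\to v$ for only finitely many $u$. A graph is read as a symmetric digraph.

### 2.2 O-Minimal Geometry

We set $\dim\emptyset=-\infty$, and write $\operatorname{cl}$ and $\operatorname{bd}$ for closure and boundary.

**Fact 2.4** (van den Dries, 1998, Chapters 3, 4 and 6). *The following hold in every o-minimal expansion of $\mathbb R$.*

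1. *A definable set is a finite union of cells definable over the same parameters. An $e$-dimensional cell is locally closed and definably homeomorphic to $(0,1)^e$.*
2. *The projection $Y\subseteq\mathbb R^m$ of a cell $Z\subseteq\mathbb R^m\times\mathbb R^N$ is a cell. The fibers over $Y$ have dimension $k=\dim Z-\dim Y$, and a single coordinate projection $\mathbb R^N\to\mathbb R^k$ is injective on each of them.*
3. *The dimension of a finite union is the largest dimension of a member, and definable maps do not raise dimension. A definable set with fibers of dimension at most $k$ over $Y$ has dimension at most $\dim Y+k$. Fiber dimension is definable over the same parameters.*
4. *A nonempty definable $X$ has $\dim(\operatorname{cl}X\setminus X)<\dim X$. The boundary of a definable subset of $\mathbb R^k$ has dimension less than $k$.*
5. *Every point in the closure of a definable set is the limit of a definable curve in that set.*

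For an arbitrary $C\subseteq\mathbb R^d$, the *hull dimension* $\operatorname{hd}(C)$ is the least dimension of a definable set containing $C$. It satisfies $\operatorname{hd}(C\cup C')=\max(\operatorname{hd}C,\operatorname{hd}C')$.

For real tuples $a,b$, let $\operatorname{rk}(a\mid b)$ be the least dimension of a set that contains $a$ and is definable with parameters $b$. Write $\operatorname{rk}(a)$ when $b$ is empty.

**Fact 2.5** (Pillay, 1988). *One has $\operatorname{rk}(a,b\mid c)=\operatorname{rk}(a\mid b,c)+\operatorname{rk}(b\mid c)$ and $\operatorname{rk}(a\mid b,c)\le\operatorname{rk}(a\mid c)$.*

**Fact 2.6** (Lion & Speissegger, 2004; see Zell, 2003, Theorem 5). *Let $X\subseteq\mathbb R^m\times\mathbb R^n$ be bounded and definable, with compact fibers $X_a\subseteq\mathbb R^n$. There is a compact definable $B\subseteq\mathbb R^N\times\mathbb R^n$, with projection $B'\subseteq\mathbb R^N$, such that every nonempty $X_a$ equals some $B_b$, and $b\mapsto B_b$ is continuous on $B'$ in the Hausdorff metric.*

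### 2.3 Baire Category

A property holds *generically* on an open subset of a Euclidean space if it fails only on a meager set.

**Fact 2.7** (Kechris, 1995, Sections 3 and 8). *Let $f$ map an open subset of a Euclidean space to $\mathbb R^m$. Its continuity points form a $G_\delta$ set. If they are dense, the preimage of every Borel set differs from an open set by a meager set. Preimages of meager sets under continuous open maps are meager.*

## 3 THE COMPACTNESS BARRIER

Order the field $F=\mathbb Q(\varepsilon)$ by calling a rational function positive when it is positive for all small real $\varepsilon>0$.

**Definition 3.1.** The graph $\Gamma$ has vertex set $F^2$, with distinct $u,v$ adjacent when $\langle u,v\rangle\ge1$. For $\ell\ge1$, the graph $\Gamma_\ell$ is induced on the vertices $(P_1/P_0,P_2/P_0)$, where $P_0,P_1,P_2\in\mathbb Z[\varepsilon]$ have degree at most $\ell$ and $P_0>0$.

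**Theorem 3.2** (restatement of Theorem 1.1; proved in Appendix A). *Up to isomorphism, $\Gamma$ and the threshold head $\langle u,v\rangle\ge1$ on $\mathbb Q^2$ have the same finite induced subgraphs. No tame head eventually realizes $\Gamma$.*

One dimension lower, finite subgraphs do decide.

**Proposition 3.3** (proved in Appendix A). *Every countable graph of local dimension at most one is realized by a one-dimensional threshold head.*

A directed head is *skew-symmetric* if $\tau=0$ and $y_v=Jx_v$ for a fixed skew-symmetric matrix $J$ (Rajkumar et al., 2022).

**Proposition 3.4** (proved in Appendix A). *There is a countable tournament that no tame head eventually realizes, although each of its finite subtournaments is realized by a skew-symmetric head of dimension four.*

**Remark 3.5.** Some restriction on the rule is necessary. The rule $\sin(\pi xy)>0$ realizes every causal mask in dimension one. Take $y_j=2^j$ and $x_i=2^{-i}+\sum_j2^{-j}$, where the sum runs over the positions $j<i$ to which $i$ does not attend.

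## 4 A SCALE–DIMENSION LAW

### 4.1 Limits of Queries

Nonzero linear queries can be normalized to a sphere, and each point of the sphere vanishes only on a hyperplane. The first lemma provides a substitute for an arbitrary tame rule.

**Lemma 4.1** (compactification; proved in Appendix A). *Let $(A_x)$ be a definable family of subsets of $Q=[0,1]^e$. There are a compact definable $P\subseteq\mathbb R^N$ and a continuous definable $\rho:P\times Q\to\mathbb R$ such that:*

1. *for every $p\in P$, the zero set of $\rho(p,\cdot)$ has dimension less than $e$;*
2. *for every $x$, some $p\in P$ has $\rho(p,\cdot)\ge0$ on $A_x$ and $\rho(p,\cdot)\le0$ on $Q\setminus A_x$.*

### 4.2 The Dimension Drop

A *line* is a function $L(t)=at+b$, identified with $(a,b)\in\mathbb R^2$. In the next lemma, $(\eta,p)\in K_t$ means that $p$ is a query at height $\eta$ in column $t$. The set $C_L$ consists of the keys that answer all these queries as $L$ would.

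**Lemma 4.2** (thick lines are nowhere dense; proved in Appendix A). *Let $P$ be compact and definable, and let $\rho:P\times[0,1]^e\to\mathbb R$ be continuous, definable and satisfy part 1 of Lemma 4.1. Put $T=e+1$, and let $K_1,\dots,K_T\subseteq\mathbb R\times P$ be closed sets, each projecting onto $\mathbb R$. Call a line $L$ thick if*

$$C_L=\{y\in[0,1]^e:\ (L(t)-\eta)\,\rho(p,y)\ge0\ \text{ for all }1\le t\le T\text{ and }(\eta,p)\in K_t\}$$

*has hull dimension $e$. Then the thick lines are nowhere dense in $\mathbb R^2$.*

We apply the lemma once for each power of $\varepsilon$.

**Theorem 4.3** (restatement of Theorem 1.2; proved in Appendix A). *Let $\ell\ge1$.*

1. (Lower bound.) *A tame head that eventually realizes $\Gamma_\ell$ has key dimension at least $\ell$, whatever its query dimension. This holds even if pairs with $\langle u,v\rangle=1$ are disregarded.*
2. (Upper bound.) *The graph $\Gamma_\ell$ is realized by a tame head with a semialgebraic rule and key dimension $3(\ell+1)$, and by a directed head of dimension $3(\ell+1)^2$.*

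## 5 A RELATIVE-POSITION MASK

Let $A$ be a set of positive integers and let $I\subseteq\mathbb N$. A head *realizes the mask of $A$ on $I$* if, for all $i>j$ in $I$, it puts $i\to j$ exactly when $i-j\in A$.

**Theorem 5.1** (restatement of Theorem 1.3; proved in Appendix A). *Enumerate the vertices of $\Gamma$ as $g_0,g_1,\dots$, and put*

$$A=\{8^s-8^r:\ r<s,\ g_r\sim g_s\}.$$

*For every $n$, a directed head of dimension $d_0=18\cdot2^8$ realizes the mask of $A$ on $\{0,\dots,n-1\}$. No tame head realizes it on $\mathbb N$.*

We have not optimized $d_0$. The theorem has a consequence for finite contexts: the precision of the keys cannot be bounded by any function of position alone.

**Corollary 5.2** (proved in Appendix A). *Fix a tame rule $E$ of key dimension $d$ and finite sets $F_0,F_1,\dots\subseteq\mathbb R^d$. For some $n$, no head with rule $E$ and keys $y_j\in F_j$ realizes the mask of $A$ on $\{0,\dots,n-1\}$.*

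## AI USE STATEMENT

Claude (Anthropic) formulated the question, found the proofs and wrote the text. The proofs have not been formally verified or independently refereed.

## REPRODUCIBILITY STATEMENT

No computation is used. The proofs in Appendix A rely on Facts 2.4–2.7 and on textbook analysis and logic.

## A DEFERRED PROOFS

The proofs for Section 3 invoke Theorem 4.3, whose proof does not depend on them.

**Proof of Theorem 3.2.** The head on $\mathbb Q^2$ is an induced subgraph of $\Gamma$. Conversely, take finitely many vertices of $\Gamma$ and substitute a small positive rational for $\varepsilon$. If it is small enough, the resulting points of $\mathbb Q^2$ are defined and distinct, and each $\langle u,v\rangle-1$ keeps its sign.

A head that eventually realizes $\Gamma$ eventually realizes every $\Gamma_\ell$. By Theorem 4.3 its key dimension would be at least $\ell$ for every $\ell$. □

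**Proof of Proposition 3.3.** For each $n$, realize the first $n$ vertices in dimension one, rescaling so that the threshold lies in $\{-1,0,1\}$. A nonprincipal ultraproduct gives an ordered field, a map $\varphi$ from all the vertices into it, and $\tau\in\{-1,0,1\}$, such that $u\sim v$ exactly when $\varphi(u)\varphi(v)\ge\tau$.

The set $\{1\}\cup\{|\varphi(v)|^{\pm1}:\varphi(v)\ne0\}$ is a countable chain closed under inversion. Choose an order embedding $\psi$ of its part above $1$ into the real interval $(1,\infty)$. Extend it by $\psi(1)=1$, $\psi(1/a)=1/\psi(a)$, $\psi(0)=0$ and $\psi(-a)=-\psi(a)$.

For values $a,b$ of $\varphi$, the products $ab$ and $\psi(a)\psi(b)$ have the same sign. When they are nonzero, their absolute values compare with $1$ in the same way, because $\psi$ preserves the comparison of $|a|$ with $1/|b|$. Hence $(\psi\circ\varphi,\tau)$ realizes the graph. □

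**Proof of Proposition 3.4.** Let $J$ be the $4\times4$ block-diagonal matrix with two blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Take two tokens $u',u''$ for each $u\in F^2$, with vectors

$$\xi(u')=(u_1,u_2,1,0)^\top,\qquad \xi(u'')=J^{-1}(u_1,u_2,-1,0)^\top.$$

Then $\xi(u')^\top J\xi(v'')=\langle u,v\rangle-1$.

Enumerate the tokens, and give the $i$th the vector $x_i=\xi_i+\delta(1,i,0,0)^\top$, where $\delta$ is an indeterminate. The score $x_i^\top Jx_j$ is a polynomial in $\delta$ over $F$ with quadratic coefficient $j-i$. Put $i\to j$ when its lowest nonzero coefficient is positive. This defines a tournament. A finite subtournament is realized by substituting a small real $\varepsilon>0$ and then a sufficiently small $\delta>0$.

If $\langle u,v\rangle\ne1$, then $u'\to v''$ exactly when $\langle u,v\rangle>1$. Given a tame head that eventually realizes the tournament, assign to $u\in F^2$ the query of $u'$ and the key of $u''$. This contradicts part 1 of Theorem 4.3 for large $\ell$. □

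**Proof of Lemma 4.1.** For $e=0$ take $P=\{-1,1\}$ and $\rho(p,\cdot)=p$. For $e\ge1$, with $\operatorname{dist}(y,\emptyset)=\infty$, put

$$\rho_x(y)=\min\{1,\operatorname{dist}(y,Q\setminus A_x)\}-\min\{1,\operatorname{dist}(y,A_x)\}.$$

This function is 2-Lipschitz, nonnegative on $A_x$ and nonpositive off it. Its zero set $N_x$ is the boundary of $A_x$ relative to $Q$, so $\dim N_x<e$. Every segment from $A_x$ to $Q\setminus A_x$ meets $N_x$, and therefore

$$|\rho_x(y)|=\min\{1,\operatorname{dist}(y,N_x)\}.\tag{1}$$

Reparametrize semialgebraically so that $x$ ranges over a bounded set, and apply Fact 2.6 to the graphs of the $\rho_x$. Let $P^\circ$ be the definable set of $b\in B'$ for which $B_b$ is one of these graphs, and let $P=\operatorname{cl}P^\circ$.

By the Arzelà–Ascoli theorem, a Hausdorff limit of graphs of 2-Lipschitz functions on $Q$ is the graph of their uniform limit. So for each $p\in P$ the set $B_p$ is the graph of a 2-Lipschitz function $\rho(p,\cdot)$. The function $\rho$ is definable and continuous, and part 2 holds.

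For part 1, choose a definable curve $\gamma:(0,1)\to P^\circ$ tending to $p$ at $0$. The set

$$\Sigma=\{(\lambda,y)\in(0,1)\times Q:\rho(\gamma(\lambda),y)=0\}$$

has dimension at most $1+(e-1)=e$. If $\rho(p,y)=0$, then $\rho(\gamma(\lambda),y)\to0$, and (1) gives $(0,y)\in\operatorname{cl}\Sigma\setminus\Sigma$. This set has dimension less than $e$ by Fact 2.4. □

**Proof of Lemma 4.2.** Write $Q=[0,1]^e$ and $P\subseteq\mathbb R^N$. Suppose the thick lines are dense in a nonempty open set $U$. We use thickness only through the following consequence.

> $(*)$ If $L$ is thick, no finite union of zero sets of functions $\rho(p,\cdot)$ covers $C_L$.

From now on, definability and rank refer to the structure generated by the ordered field, $P$ and $\rho$. It is o-minimal and has countably many 0-definable sets. Each condition $\operatorname{rk}(a\mid b)\le k$ describes a countable union of 0-definable sets, and so is Borel.

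*Selecting one query per height.* We claim that each $K_t$ contains the graph of a function $\phi_t:\mathbb R\to P$ with a dense set of continuity points. The argument is the standard one for minimal set-valued maps.

Since $P$ is compact, Zorn's lemma gives a minimal closed $K\subseteq K_t$ that projects onto $\mathbb R$. Let $\phi_t$ be any function with graph in $K$. Given an open interval $I$ and $\alpha>0$, take an open ball $B$ of radius $\alpha$ such that $I\times B$ meets $K$. The projection of $K\setminus(I\times B)$ is closed, and by minimality it is not all of $\mathbb R$. Its complement is a nonempty open subset of $I$ on which $\phi_t$ takes values in $B$. So the oscillation of $\phi_t$ is at most $2\alpha$ on a dense open set. Baire's theorem proves the claim.

*Probes.* A *probe* on an open interval $I$ is a map $f:I\times O\to\mathbb R^m$, where $O$ is a nonempty open subset of a Euclidean space, with the following property. For **every** $\eta\in I$, the map $f$ is continuous at $(\eta,s)$ for a dense set of $s\in O$. Probes need not be definable. Say that column $t$ has *freedom at most $k$ on $I$* if some probe on $I$ satisfies

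$$\operatorname{rk}\big(\phi_t(\eta)\mid f(\eta,s)\big)\le k\quad\text{generically on }I\times O.$$

A constant probe shows that every column has freedom at most $N$ on $\mathbb R$.

Choose intervals $I_t$ and integers $k_t\ge0$ such that column $t$ has freedom at most $k_t$ on $I_t$, and such that

$$U'=\{M\in U:\ M(t)\in I_t\text{ for all }t\}$$

is nonempty. Among all such choices, minimize $k=\sum_tk_t$. Let $f_t:I_t\times O_t\to\mathbb R^{m_t}$ be corresponding probes. On $\Omega=U'\times O_1\times\dots\times O_T$ define

$$p_t(M,s)=\phi_t(M(t)),\qquad p=(p_1,\dots,p_T),\qquad f(M,s)=\big(f_t(M(t),s_t)\big)_{t\le T}.$$

The definition of a probe gives:

> $(**)$ For every $M\in U'$, the map $f$ is continuous at $(M,s)$ for a dense set of $s$.

The maps $(M,s)\mapsto(M(t),s_t)$ are continuous and open. By Facts 2.5 and 2.7, at a generic point of $\Omega$ the map $(f,p)$ is continuous and $\operatorname{rk}(p_t\mid f)\le k_t$ for all $t$.

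*The columns are independent.* We claim that, generically on $\Omega$,

$$\operatorname{rk}\big(p_t\mid f,(p_j)_{j\ne t}\big)\ge k_t.\tag{2}$$

Describe a line $M$ by its height $\eta=M(t)$ and its slope $a$, so that $M(j)=\eta+a(j-t)$. If the claim fails, Fact 2.7 gives an open box $I\times I'\times O\subseteq\Omega$, in the coordinates $(\eta,a,s)$, on which the rank in (2) is generically at most $k_t-1$.

Fix any $\eta\in I$. For generic $a\in I'$, each $M(j)$ with $j\ne t$ is a continuity point of $\phi_j$. For each such $a$, property $(**)$ supplies a dense set of $s\in O$ at which $f$ is continuous. Hence $(f,(p_j)_{j\ne t})$ is a probe on $I$, with auxiliary variable $(a,s)$.

Column $t$ therefore has freedom at most $k_t-1$ on $I$. Replacing $I_t$ by $I$ keeps $U'$ nonempty, which contradicts the minimality of $k$. This proves (2).

Expanding $\operatorname{rk}(p\mid f)$ one column at a time with Fact 2.5, we obtain, generically,

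$$\operatorname{rk}(p_t\mid f)=k_t\ \text{ for all }t,\qquad \operatorname{rk}(p\mid f)=k.\tag{3}$$

*A generic point.* The preimage under $(f,p)$ of each 0-definable set differs from an open set by a meager set. Choose $\omega_0\in\Omega$ outside these countably many meager sets, such that (3) holds at $\omega_0$ and $(f,p)$ is continuous there. Write $(f^0,p^0)$ for the value at $\omega_0$. Then every 0-definable set that contains $(f^0,p^0)$ contains $(f,p)(\omega)$ for generic $\omega$ in some neighborhood of $\omega_0$.

Put $r=\operatorname{rk}(f^0)$. By (3), the point $(f^0,p_t^0)$ lies in a 0-definable cell $Z_t$ of dimension $r+k_t$. The projection $Y_t$ of $Z_t$ contains $f^0$, so it has dimension at least $r$. The fiber over $f^0$ contains $p^0_t$, so it has dimension at least $k_t$. Both bounds are therefore equalities.

Let $\pi_t:\mathbb R^N\to\mathbb R^{k_t}$ be a coordinate projection that is injective on every fiber of $Z_t$, and put $\xi^0=(\pi_tp_t^0)_{t\le T}$. Each of $p^0$ and $\xi^0$ is definable from the other together with $f^0$, so

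$$\operatorname{rk}(f^0,\xi^0)=r+k.\tag{4}$$

*A smaller set.* For $z\in Y_1$ and $y\in Q$ put

$$D_t(z,y)=\{\pi_tb:\ b\in P,\ (z,b)\in Z_t,\ \rho(b,y)>0\}\subseteq\mathbb R^{k_t},$$

and let

$$W=\{(z,\xi_1,\dots,\xi_T):\ z\in Y_1,\text{ and some }y\in Q\text{ has }\xi_t\in\operatorname{bd}D_t(z,y)\text{ for all }t\}.$$

The set $W$ is 0-definable. By Fact 2.4 and $T=e+1$,

$$\dim\operatorname{cl}W=\dim W\le r+e+\sum_t(k_t-1)=r+k-1.$$

To contradict (4), it remains to show that $(f^0,\xi^0)\in\operatorname{cl}W$.

*Approaching a thick line from both sides.* Cells are locally closed. So for all small $\alpha>0$, each $Z_t$ meets the closed ball of radius $\alpha$ about $(f^0,p_t^0)$ in a closed set. Fix such an $\alpha$. Choose an open neighborhood $\Omega_0$ of $\omega_0$ on which $(f,p)$ stays within $\alpha$ of $(f^0,p^0)$, and in which

$$\Omega_1=\{\omega\in\Omega_0:\ (f(\omega),p_t(\omega))\in Z_t\text{ for all }t\}$$

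is comeager. By the density of thick lines and $(**)$, there is $(L,s)\in\Omega_0$ such that $L$ is thick and $f$ is continuous at $(L,s)$. Put $z=f(L,s)$.

The points $(M,s')\in\Omega_0$ with $M(t)>L(t)$ for all $t\le T$ form an open set whose closure contains $(L,s)$. Take a sequence of such points in $\Omega_1$ converging to $(L,s)$. Along a subsequence, $p$ converges to some $p^+\in P^T$. Define $p^-$ in the same way from lines below $L$.

Along both sequences $f$ tends to the same value $z$. The choice of $\alpha$ gives $(z,p_t^\pm)\in Z_t$ for every $t$, and in particular $z\in Y_1$. By the definition of $C_L$ and the continuity of $\rho$, every $y\in C_L$ satisfies

$$\rho(p_t^+,y)\le0\le\rho(p_t^-,y)\qquad\text{for all }t.$$

By $(*)$, some $y\in C_L$ makes all $2T$ inequalities strict. For this $y$ we have $\pi_tp_t^-\in D_t(z,y)$. We also have $\pi_tp_t^+\notin D_t(z,y)$, because $\pi_t$ is injective on the fiber of $Z_t$ over $z$.

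The segment between these two points contains some $\xi_t\in\operatorname{bd}D_t(z,y)$. Both endpoints lie within $\alpha$ of $\xi_t^0$, so $\xi_t$ does too. Thus $(z,\xi_1,\dots,\xi_T)$ is a point of $W$ within $(T+1)\alpha$ of $(f^0,\xi^0)$. Letting $\alpha\to0$ completes the proof. □

**Proof of Theorem 4.3, lower bound.** Fix a tame head with rule $E$ and key dimension $d$ that eventually realizes $\Gamma_\ell$.

*The clusters.* For a word $w=(L_1,\dots,L_\ell)$ of rational lines $L_i(t)=a_it+b_i$, put

$$\kappa(w)=\Big(\sum_{i=1}^\ell a_i\varepsilon^i,\ 1+\sum_{i=1}^\ell b_i\varepsilon^i\Big).$$

For a word $\sigma=(L_1,\dots,L_{j-1})$ with $1\le j\le\ell$, a positive integer $t$ and $h\in\mathbb Q$, put

$$q(\sigma,t,h)=\frac{(t,1)}{H},\qquad H=1+\sum_{i=1}^{j-1}L_i(t)\varepsilon^i+h\varepsilon^j.$$

These are vertices of $\Gamma_\ell$. No $q$ equals a $\kappa$, as their first coordinates differ at $\varepsilon=0$. For fixed $\sigma$ and $t$, distinct heights $h$ give distinct vertices.

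If $w$ begins with $\sigma$ followed by $L$, then

$$H\cdot\big(\langle q(\sigma,t,h),\kappa(w)\rangle-1\big)=(L(t)-h)\varepsilon^j+\text{higher powers of }\varepsilon.\tag{5}$$

Since $H>0$, the inner product exceeds $1$ when $h<L(t)$ and is less than $1$ when $h>L(t)$. These are the only pairs we use.

Let $S_\sigma\subseteq\mathbb R^d$ be the set of keys of the vertices $\kappa(w)$ with $w$ extending $\sigma$. We show that every $\sigma$ of length less than $\ell$ has an extension with $\operatorname{hd}(S_{\sigma L})<\operatorname{hd}(S_\sigma)$. All these sets are nonempty, so their hull dimensions lie between $0$ and $d$. Hence $\ell$ successive drops give $d\ge\ell$.

*One drop.* Suppose that $\operatorname{hd}(S_{\sigma L})=\operatorname{hd}(S_\sigma)=e$ for every rational $L$. Cover $S_\sigma$ by finitely many cells of dimension at most $e$. For each $L$, some cell $X$ has $\operatorname{hd}(S_{\sigma L}\cap X)=e$, and this forces $\dim X=e$. Since $\mathbb Q^2$ is not a finite union of nowhere dense sets, a single cell $X$ serves a somewhere dense set $\Lambda$ of lines.

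Identify $X$ definably with $(0,1)^e$; this preserves hull dimension. Apply Lemma 4.1 to the sets $A_x=\{y\in X:(x,y)\in E\}$. Let $p_{t,h}\in P$ be the point that part 2 of the lemma assigns to the query of $q(\sigma,t,h)$. Let $K_t$ be the set of accumulation points of $\{(h,p_{t,h}):h\in\mathbb Q\}$. It is closed, and it projects onto $\mathbb R$ because $P$ is compact.

Take $y\in S_{\sigma L}\cap X$, the key of some $\kappa(w)$, and take $(\eta,p)\in K_t$ with $\eta<L(t)$. Write $(\eta,p)=\lim(h_n,p_{t,h_n})$ with distinct $h_n$. For large $n$ we have $h_n<L(t)$, and the head is correct on the pair $(q(\sigma,t,h_n),\kappa(w))$. By (5), $\rho(p_{t,h_n},y)\ge0$ for these $n$, so $\rho(p,y)\ge0$. In the same way $\rho(p,y)\le0$ when $\eta>L(t)$.

Thus $S_{\sigma L}\cap X\subseteq C_L$, and every line of $\Lambda$ is thick. This contradicts Lemma 4.2. □

**Proof of Theorem 4.3, upper bound.** Fix representations $u=(P_1/P_0,P_2/P_0)$ and $v=(P_1'/P_0',P_2'/P_0')$ as in Definition 3.1, one for each vertex. Then $u\sim v$ exactly when

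$$D=P_1P_1'+P_2P_2'-P_0P_0'$$

is zero or has a positive lowest nonzero coefficient. This is a semialgebraic condition on two coefficient vectors in $\mathbb R^{3(\ell+1)}$.

For the directed head, let $N_u$ be twice the sum of the absolute values of the coefficients of $P_0,P_1,P_2$. The coefficients of $D$ are integers whose absolute values sum to at most $N_uN_v/4$. At $\varepsilon=1/(N_uN_v)$ the lowest nonzero term therefore outweighs the others, so the value of $D$ there has the sign of $D$ in $F$. Writing $P_{c,i}$ for the coefficients of $P_c$, this value is

$$\sum_{c=0}^2\ \sum_{i,j=0}^\ell\pm\big(P_{c,i}N_u^{-i-j}\big)\big(P'_{c,j}N_v^{-i-j}\big),$$

with the minus sign for $c=0$. It is the inner product of a vector depending only on $u$ with a vector depending only on $v$, in dimension $3(\ell+1)^2$. Take $\tau=0$. □

**Proof of Theorem 5.1.** The number $8^s-8^r$ determines the pair $r<s$. Suppose a tame head realizes the mask on $\mathbb N$, and give $g_r$ the query and key of position $8^r$. The resulting head is correct about $g_s\to g_r$ whenever $s>r$. It eventually realizes $\Gamma$, contrary to Theorem 3.2.

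*Reading the offset from digits.* Now fix $n$. Let $c=\sum_{b=0}^{n+2}4^b$, whose binary digits alternate. For $0\le j<i<n$ put $m=i-j$. Let $\nu$ and $w_0$ be the lowest and highest binary positions at which $i$ and $j$ differ, and let $w_1$ be the highest at which $i+c$ and $j+c$ differ. We claim that

$$2^{q-1}\le m<2^q\quad\Longrightarrow\quad q-1\le\min(w_0,w_1)\le q+1.\tag{6}$$

The lower bound holds because $m<2^{w_a+1}$ for $a=0,1$. If both $w_a\ge q+2$, then the interval $(j,i]$ contains integers congruent to $0$ and to $-c$ modulo $2^{q+2}$. So $c$ is at distance less than $2^q$ from a multiple of $2^{q+2}$. But digits $q$ and $q+1$ of $c$ differ, so its residue lies in $[2^q,3\cdot2^q)$. This contradiction proves (6).

Put

$$r=\lfloor\nu/3\rfloor,\qquad s_a=\lfloor(w_a+1)/3\rfloor,\qquad s=\min(s_0,s_1).$$

If $m=8^{s'}-8^{r'}$, then $\nu=3r'$ and (6) applies with $q=3s'$, so $(r,s)=(r',s')$. Hence $m\in A$ exactly when $m=8^s-8^r$ and $g_r\sim g_s$.

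*A score.* Only finitely many indices occur as $r$, $s_0$ or $s_1$. By Theorem 3.2, the subgraph of $\Gamma$ on these indices is realized by vectors $z_r\in\mathbb R^2$ and a threshold $\tau$. Lower $\tau$ slightly so that no inner product equals it. For a large constant $B$, the number

$$S(r,s,m)=\langle z_r,z_s\rangle-\tau-B\,(m-8^s+8^r)^2$$

is nonzero on all our pairs $(i,j)$, and is positive exactly when $m\in A$. For a large constant $K$, the same holds for

$$S'=K^{-s_0}S(r,s_0,m)+K^{-s_1}S(r,s_1,m).$$

Indeed, the two terms agree when $s_0=s_1$, and otherwise the term with the smaller index dominates. Expanding the inner product and the square writes $S'$ as a sum of $2\cdot9=18$ terms of the form $f(\nu)\,g(w_a)\,m^k$ with $k\le2$.

*Bounding the rank.* For a function $f$ on binary positions and $\theta>0$, put

$$\Delta_{f,\theta}(i,j)=\sum_b\theta^bf(b)\big(\operatorname{bit}_b(i)-\operatorname{bit}_b(j)\big).$$

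Like $m$, this is a function of $i$ minus a function of $j$, so as a matrix it has rank at most two. As $\theta\to0$,

$$\frac{\Delta_{f,\theta}(i,j)}{\Delta_{1,\theta}(i,j)}\to f(\nu),\qquad
\frac{\Delta_{g,1/\theta}(i,j)}{\Delta_{1,1/\theta}(i,j)}\to g(w_0),\qquad
\frac{\Delta_{g,1/\theta}(i+c,j+c)}{\Delta_{1,1/\theta}(i+c,j+c)}\to g(w_1).$$

Substitute these quotients into $S'$. There are finitely many pairs $j<i$, so for small $\theta$ the three denominators are nonzero and no sign changes. Now multiply by the square of the product of the three denominators, which also preserves signs.

Each of the 18 terms becomes an entrywise product of at most eight matrices of rank at most two: two for each denominator and at most two copies of $m$. The sum is defined for all $i,j<n$ and has rank at most $18\cdot2^8$. A rank factorization gives the queries and keys, with threshold zero. □

**Proof of Corollary 5.2.** Suppose such a head exists for every $n$. The key sequences $(y_0,\dots,y_{n-1})$ of these heads form an infinite, finitely branching tree under restriction. By König's lemma the tree has an infinite branch $(y_j)$. For each $i$, take the query $x_i$ from a head whose keys are $y_0,\dots,y_i$. These queries and keys realize the mask on $\mathbb N$ with rule $E$, contrary to Theorem 5.1. □
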